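\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\hS{\overline{S}}

\title{A Short Proof of the Price of Anarchy Bound\\ for Contagion Games with Uniform Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the contagion game of Zhang and Kapoor, where each member of a non-atomic population selects a preventive policy against an SIR epidemic. Their main result on selfish behavior states that, under uniform interaction, the price of anarchy is at most $1.145\,e^{R_0}/R_0$, where $R_0\geq 1$ is the largest reproduction number.

We give a short, self-contained proof of the stronger bound $e^{R_0}/R_0$ in the same model. It holds for all non-negative, non-decreasing, concave utilities and every initial infectious fraction in $(0,1)$. The proof bounds an exponential by a parabola and sums over the policies. A two-policy example shows that no constant smaller than $1$ works for all $R_0$. We also recover, in a few lines, their bound for networks with uniform interaction.
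\end{abstract}

\section{Introduction}
In this paper, we study how much welfare is lost when individuals choose their own precautions against a contagion. We work in the game of Zhang and Kapoor \cite{ZK}. A unit population divides itself among $n$ policies, and an SIR process \cite{KM} then runs to its end. The utility of a policy is a concave function of the fraction of its followers who escape infection. Interaction is \emph{uniform} if the transmission rate between two policy groups is a product of one factor for each group.

For this model, Theorem~5 of \cite{ZK} bounds the price of anarchy by $1.145\,e^{R_0}/R_0$, while the abstract of that paper announces $e^{R_0}/R_0$. The argument there reduces concave utilities to affine and then to linear ones. It proves a monotonicity property of the final size by implicit differentiation and a matrix inversion, and bounds the final sizes by tangent lines. It then analyzes a linear program by cases, and ends with a further case analysis and a numerical check. We know of no other proof. Ours needs none of these steps and gives the announced bound $e^{R_0}/R_0$. The results of \cite{ZK} on computing equilibria are a separate matter, which we do not treat.

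The cost of selfish behavior in epidemics has been studied earlier for vaccination \cite{BE}, for inoculation on graphs \cite{ACY}, and for a non-atomic SIR game in which individuals choose where to live \cite{Brown}. The strategies and objectives in those games differ from the ones here.

Several of our ingredients are known. Final size relations go back to \cite{KM}; see \cite{MSW} for two groups. Their reduction to one scalar equation under product-form transmission is standard, as is the fact that an epidemic ends beyond the herd immunity threshold \cite[Section~3]{BCDI}. The idea of using that threshold to limit the social optimum is due to Zhang and Kapoor, and Lemma~\ref{lm:exposure}(ii) below sharpens their Lemma~4. Bounding an exponential by a parabola to exploit a second moment is the device behind the inequalities of Bennett \cite{Bennett} and Hoeffding \cite{Hoeffding}. Deriving a price of anarchy bound by summing a pointwise inequality is familiar from smoothness arguments \cite{Rough}. We prove every one of these facts that we use.

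\section{Models and Results: The Contagion Game}

\subsection{Models}
We keep the model names of \cite{ZK}.

\medskip\noindent
{\bf Model A2. Uniform Interaction Policy Sets:}
Policy $i\in\{1,\dots,n\}$ has a factor $\kappa_i$, where $1=\kappa_1>\dots>\kappa_n>0$. A \emph{profile} $\phi$ assigns it a fraction $\phi_i\geq0$ of the population, with $\sum_i\phi_i=1$. The susceptible, infectious and removed parts of group $i$ evolve by
\[
S_i'=-\beta_0\kappa_iS_i\sum_j\kappa_jI_j,\qquad
I_i'=\beta_0\kappa_iS_i\sum_j\kappa_jI_j-\gamma I_i,\qquad
R_i'=\gamma I_i ,
\]
where $\gamma>0$ and $R_0=\beta_0/\gamma\geq1$. A fraction $\epsilon\in(0,1)$ is infectious at the start. Writing $q=1-\epsilon$, we have $S_i(0)=q\phi_i$, $I_i(0)=\epsilon\phi_i$ and $R_i(0)=0$.

\medskip\noindent
{\bf Model B3. Uniform Network Interaction:}
There are $m$ nodes. Node $v$ has a unit population, a profile $\phi^v$ and a weight $\alpha_v\in[0,1]$. The dynamics are as above, with groups indexed by pairs $(v,i)$ and with factors $\alpha_v\kappa_i$. We write $\omega=\sum_v\alpha_v$ and $\alpha_{\max}=\max_v\alpha_v$.

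\medskip\noindent
{\bf Game Strategies and Utilities:}
Let $\hS_i=S_i(\infty)/\phi_i$ be the fraction of group $i$ that is never infected. As in \cite{ZK}, formula (\ref{eq:final}) below defines $\hS_i$ for empty groups as well. The utility of policy $i$ is $U_i=h_i(\hS_i)$. Throughout, each $h_i$ is non-negative, non-decreasing and concave on $[0,1]$. This includes the utilities $p_ih(\hS_i)$ analyzed in \cite{ZK}. Concavity and $h_i(0)\geq0$ give
\begin{equation}\label{eq:concave}
h_i(t)\leq \frac ts\,h_i(s)\qquad\text{for }0<s\leq t\leq1 .
\end{equation}
A profile is a \emph{Nash equilibrium} if every policy in use has maximum utility. In Model B3 each node has its own utility functions $h_i^v$, and this condition is imposed at each node.

\medskip\noindent
{\bf Price of Anarchy (POA):}
The social welfare is $SW(\phi)=\sum_i\phi_iU_i$, summed also over the nodes in Model B3. The price of anarchy is the optimal welfare divided by the lowest welfare of a Nash equilibrium. As in \cite{ZK}, equilibrium utilities are assumed positive.

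\subsection*{Results and Techniques:}
\begin{itemize}
\item In Model A2, $POA\leq e^{R_0}/R_0$ ({\bf Theorem~\ref{thm:main}}). We bound the welfare ratio by a sum $\sum_iw_ie^{\kappa_iL}$ whose weights have total mass at most $1$ and satisfy $\sum_iw_i\kappa_i^2\leq1/(R_0+\epsilon)$. We then replace $e^{\kappa L}$ by a parabola in $\kappa$.
\item As $\epsilon\to0$, games with two policies meet this bound up to an additive term that vanishes as $R_0\to\infty$ ({\bf Theorem~\ref{thm:lower}}).
\item In Model B3, $POA\leq e^{\alpha_{\max}\omega R_0}$ ({\bf Theorem~\ref{thm:network}}). This is the network bound of \cite{ZK}.
\end{itemize}

\section{Uniform Interaction Policy Sets}

\noindent
{\bf Preliminaries:}
Fix a profile and let $x(t)=R_0\sum_j\kappa_jR_j(t)$. Then $x(0)=0$ and $S_i'=-\kappa_ix'S_i$, so $S_i(t)=q\phi_ie^{-\kappa_ix(t)}$. The three compartments of group $i$ are non-negative with sum $\phi_i$, and $S_i,R_i$ are monotone, so all three converge. Since $R_i$ is bounded and $R_i'=\gamma I_i$, we have $I_i(\infty)=0$ and hence $R_i(\infty)=\phi_i-S_i(\infty)$. Thus $x=x(\infty)$, which we call the \emph{exposure} of the profile, satisfies
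\begin{equation}\label{eq:final}
\hS_i=qe^{-\kappa_ix},\qquad x=R_0\sum_i\phi_i\kappa_i\bigl(1-qe^{-\kappa_ix}\bigr).
\end{equation}
In particular $0<x\leq R_0$.

\begin{lemma}\label{lm:exposure}
The exposure $x$ of any profile $\phi$ satisfies
\[
\text{\rm(i)}\quad e^x\leq e^{R_0}-qR_0,\qquad\qquad
\text{\rm(ii)}\quad \sum_i\phi_i\kappa_i^2e^{-\kappa_ix}\leq\frac1{R_0+\epsilon}.
\]
\end{lemma}
\begin{proof}
Both parts come from $e^u\geq1+u$.

(i) As $\kappa_i\leq1$, equation (\ref{eq:final}) gives $x\leq R_0(1-qe^{-x})$. Hence $e^{R_0}\geq e^x(1+R_0-x)\geq e^x+qR_0$.

(ii) As $\kappa_ix\leq R_0$, we have $R_0(e^{\kappa_ix}-q)\geq R_0(\kappa_ix+\epsilon)\geq(R_0+\epsilon)\kappa_ix$. So by (\ref{eq:final}),
\[
x=\sum_i\phi_i\kappa_ie^{-\kappa_ix}\cdot R_0(e^{\kappa_ix}-q)\geq(R_0+\epsilon)\,x\sum_i\phi_i\kappa_i^2e^{-\kappa_ix}.
\]
Now divide by $(R_0+\epsilon)x$.
\end{proof}

\subsection{Price of Anarchy}
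We first give the parabola.

\begin{lemma}\label{lm:parabola}
For $L\geq1$ and $0\leq\kappa\leq1$, we have $e^{\kappa L}\leq\kappa^2e^L+(1-\kappa^2)(1+1/L)$.
\end{lemma}
\begin{proof}
Let $C=L^3/6+L^4/24$. Since $\kappa^k-\kappa^2\leq-\kappa^2(1-\kappa)\leq0$ for $k\geq3$,
\[
e^{\kappa L}-\kappa^2e^L=\sum_{k\geq0}(\kappa^k-\kappa^2)\frac{L^k}{k!}\leq1-\kappa^2+(1-\kappa)(\kappa L-\kappa^2C).
\]
For $L\geq1$ we have $L^4(2-L)\leq16<24$, which gives $C\geq L^3/4-1/L$. Therefore
\[
\kappa L-\kappa^2C\leq\frac{1+\kappa^2-(1-\kappa L^2/2)^2}{L}\leq\frac{1+\kappa}{L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
In the contagion game with uniform interaction policy sets and non-negative, non-decreasing, concave utilities, for every $R_0\geq1$ and $\epsilon\in(0,1)$,
\[
POA\leq\frac{e^{R_0}}{R_0}.
\]
\end{theorem}
\begin{proof}
Define $L$ by $e^L=e^{R_0}-qR_0$. By Lemma~\ref{lm:exposure}(i), every profile has exposure at most $L$. Also $L\geq R_0-q$, because $e^{R_0}-e^{R_0-q}\geq qe^{R_0-q}\geq qe^{R_0-1}\geq qR_0$.

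Let $N$ be the welfare of a Nash equilibrium. It equals the largest utility at that equilibrium, so $N\geq h_i(qe^{-\kappa_iL})$ for every $i$. Now take any profile $\phi$, with exposure $x$, and put $w_i=\phi_ie^{-\kappa_ix}$. By (\ref{eq:concave}), $h_i(qe^{-\kappa_ix})\leq e^{\kappa_i(L-x)}N$, and so
\[
\frac{SW(\phi)}{N}\leq\sum_iw_ie^{\kappa_iL},\qquad\text{where }\sum_iw_i\leq1 .
\]
If $L\leq1$, this is at most $e\leq e^{R_0}/R_0$. Otherwise let $A=1+1/L$, so that $A<2<e^L$. Lemma~\ref{lm:parabola} and Lemma~\ref{lm:exposure}(ii) give
\[
\sum_iw_ie^{\kappa_iL}\leq A\sum_iw_i+(e^L-A)\sum_iw_i\kappa_i^2
\leq A+\frac{e^L-A}{R_0+\epsilon}=\frac{e^L+A(R_0-q)}{R_0+\epsilon}.
\]
Since $L\geq R_0-q$, we have $A(R_0-q)\leq R_0-q+1=R_0+\epsilon$. Substituting $e^L=e^{R_0}-qR_0$,
\[
\frac{SW(\phi)}{N}\leq\frac{e^{R_0}+\epsilon(R_0+1)}{R_0+\epsilon}\leq\frac{e^{R_0}}{R_0}.
\]
The last step is the inequality $R_0(R_0+1)\leq e^{R_0}$. It holds because the first four terms of the exponential series give $6(e^{r}-r^2-r)\geq r^3-3r^2+6=(r-2)^2(r+1)+2>0$ for $r\geq0$.
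\end{proof}

\noindent
{\bf Remark.}
The parabola takes the place of Lemma~13 of \cite{ZK}. That lemma bounds $\sum_ia_iS_i$ by $\max_i\min\{a_i,a_i/\rho_i\}$ whenever $S\geq0$, $\sum_iS_i\leq1$ and $\sum_i\rho_iS_i\leq1$. It does not hold as stated: for $a=(2,1)$, $\rho=(2,\frac12)$ and $S=(\frac13,\frac23)$, the sum is $\frac43$ and the bound is $1$. Theorem~\ref{thm:main} shows that Theorem~5 of \cite{ZK} is nevertheless true.

\subsection{Tightness of the Bound}
The following example is not needed for the upper bound. Take two policies with $\kappa_1=1$ and $\kappa_2=\epsilon$. Let $z$ be the exposure of the profile $(1,0)$, and let $h_i(s)=e^{\kappa_iz}s$. Call this game $G_\epsilon$.

\begin{theorem}\label{thm:lower}
For every fixed $R_0\geq1$,
\[
\liminf_{\epsilon\to0}POA(G_\epsilon)\geq\frac{e^{R_0}}{R_0}-\frac1{R_0}-R_0e^{1-R_0}.
\]
In particular, no bound $c\,e^{R_0}/R_0$ with a constant $c<1$ holds for all games of Model A2.
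\end{theorem}
\begin{proof}
At $(1,0)$ both policies have utility $q$, so this profile is a Nash equilibrium with welfare $q$. Put $\delta=R_0-z$. By (\ref{eq:final}), $\delta=qR_0e^{-z}$. Lemma~\ref{lm:exposure}(ii) gives $\delta\leq1$, and hence $\delta\leq R_0e^{\delta-R_0}\leq R_0e^{1-R_0}$. Moreover,
\[
e^{R_0}=e^ze^\delta\leq e^z(1+\delta+\delta^2)\leq e^z+R_0+R_0\delta .
\]
Now let $\phi=(1/R_0,\,1-1/R_0)$, with exposure $x$. Equation (\ref{eq:final}) gives $x-1+e^{-x}\leq(R_0+1)\epsilon$. The left side vanishes at $0$ and is strictly increasing for $x\geq0$, so $x\to0$ as $\epsilon\to0$. Finally,
\[
\frac{SW(\phi)}{q}=\sum_i\phi_ie^{\kappa_i(z-x)}\geq e^{-x}\,\frac{e^z+R_0-1}{R_0}\geq e^{-x}\Bigl(\frac{e^{R_0}-1}{R_0}-\delta\Bigr).\qedhere
\]
\end{proof}

\section{Policy Sets over an Interacting Network}
The derivation of (\ref{eq:final}) applies to Model B3 with the factors $\alpha_v\kappa_i$. It gives $\hS_i^v=qe^{-\alpha_v\kappa_ix}$, where $0\leq x\leq R_0\sum_{v,i}\phi_i^v\alpha_v\kappa_i\leq\omega R_0$. So with $K=e^{\alpha_{\max}\omega R_0}$, every profile has $q/K\leq\hS_i^v\leq q$.

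Fix a Nash equilibrium and let $N_v$ be the welfare of node $v$, which is also the largest utility at $v$. Then $N_v\geq h_i^v(q/K)$ for all $i$. At any profile, (\ref{eq:concave}) gives
\[
U_i^v\leq h_i^v(q)\leq K\,h_i^v(q/K)\leq KN_v .
\]
Multiplying by $\phi_i^v$ and summing over $(v,i)$ proves the following, which contains Theorem~7 of \cite{ZK}.

\begin{theorem}\label{thm:network}
In the uniform network contagion game with non-negative, non-decreasing, concave utilities,
\[
POA\leq e^{\alpha_{\max}\omega R_0}\leq e^{\omega R_0}\leq e^{mR_0}.
\]
\end{theorem}

\begin{thebibliography}{10}

\bibitem{ACY}
J.~Aspnes, K.~Chang, and A.~Yampolskiy.
Inoculation strategies for victims of viruses and the sum-of-squares partition problem.
\emph{Journal of Computer and System Sciences}, 72(6):1077--1093, 2006.

\bibitem{BE}
C.~T. Bauch and D.~J.~D. Earn.
Vaccination and the theory of games.
\emph{Proceedings of the National Academy of Sciences}, 101(36):13391--13394, 2004.

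\bibitem{Bennett}
G.~Bennett.
Probability inequalities for the sum of independent random variables.
\emph{Journal of the American Statistical Association}, 57:33--45, 1962.

\bibitem{BCDI}
M.~C.~J. Bootsma, K.~M.~D. Chan, O.~Diekmann, and H.~Inaba.
Separable mixing: The general formulation and a particular example focusing on mask efficiency.
\emph{Mathematical Biosciences and Engineering}, 20(10):17661--17671, 2023.

\bibitem{Brown}
P.~N. Brown, B.~Collins, C.~Hill, G.~Barboza, and L.~Hines.
Individual altruism cannot overcome congestion effects in a global pandemic game.
arXiv:2103.14538, 2021.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KM}
W.~O. Kermack and A.~G. McKendrick.
A contribution to the mathematical theory of epidemics.
\emph{Proceedings of the Royal Society of London, Series A}, 115(772):700--721, 1927.

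\bibitem{MSW}
P.~Magal, O.~Seydi, and G.~Webb.
Final size of an epidemic for a two-group SIR model.
\emph{SIAM Journal on Applied Mathematics}, 76(5):2042--2059, 2016.

\bibitem{Rough}
T.~Roughgarden.
Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5), Article 32, 2015.

\bibitem{ZK}
Y.~Zhang and S.~Kapoor.
Equilibrium and selfish behavior in network contagion.
arXiv:2503.00078, 2025. Numbering follows the version whose Theorem~5 has the constant $1.145$.

\end{thebibliography}
\end{document}
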